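\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oS}{\overline{S}}
\newcommand{\oM}{\overline{M}}
\newcommand{\oU}{\overline{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Elementary Construction of Gradient Flows\\ for the Tightness Potential in the Wasserstein Space}
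\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Keywords:} tightness potential, probabilistic frames, Wasserstein space, minimizing movements, semiconvexity

\begin{abstract}
We give a short, direct proof of the theorem of Wickman and Okoudjou on gradient flows for the tightness potential. Completing a square shows that the potential is a maximum of quadratic energies, and Gr\"onwall's inequality then yields convergence of the minimizing movement scheme. No existence theorem for gradient flows is used. The whole sequence converges in $W_2$, the energy inequality is an equality, and the moment bound in the original theorem becomes optional. When that bound is imposed, one clause of the original statement, the explicit formula for the velocity, can fail. We determine exactly when it holds.
\end{abstract}

\section{Introduction}

Our subject is the tightness potential of a probability measure $\mu$ on $\Rd$,
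$$TP(\mu)=\frac{1}{M_2(\mu)}\iint\ip{x}{y}^2\,d\mu(x)\,d\mu(y)-\frac{M_2(\mu)}{d},\qquad M_p(\mu)=\int|x|^p\,d\mu(x),$$
with $TP(\delta_0)=0$. It descends from the frame potential of Benedetto and Fickus \cite{BF} and its probabilistic versions \cite{EO}, and its zeros other than $\delta_0$ are the tight probabilistic frames. Descent methods for finite frames were studied in \cite{CFM}.

Wickman and Okoudjou introduced $TP$ in \cite{WO}, restricting it to a set $\{M_r\le L\}$ with $r>2$ in order to gain compactness. Their main result \cite[Theorem 2.8]{WO} states that the minimizing movement scheme converges narrowly, along a subsequence, to a gradient flow which satisfies an energy inequality and has an explicit linear velocity field. Their proof establishes continuity estimates for frame operators, a second-order expansion, closedness of the subdifferential, a formula for the slope, and compactness of sublevels. It then applies the theory of nonconvex regular functionals in \cite[Theorems 10.3.11 and 11.3.2]{AGS}.

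We replace these steps by one algebraic identity (Lemma~\ref{square}) and a direct comparison of discrete solutions. The identity gives the gradient of $TP$ and shows that $TP$ is semiconvex, a property which \cite{WO} regarded as unavailable. For the comparison we represent measures by random variables, an idea of Lions (see \cite{CD}) which has been developed for gradient flows in \cite{CSS,FKS}, and we use a classical Hilbert space estimate \cite{Brezis,NSV}, proved here in a few lines. Apart from the two facts quoted in Definition~\ref{tangent} and the existence of optimal plans, only textbook analysis and probability are needed.

The statement in \cite{WO} requires one correction. The flow can reach the constraint $M_r=L$, and the linear formula for its velocity may then be false (Example~\ref{example}). Our main result, Theorem~\ref{main}, proves all the other assertions for every admissible initial measure, and proves the formula in every case in which it is true. If the moment bound is dropped, all the assertions, including the formula, hold on the whole of $P_2(\Rd)$.

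\subsection{Probabilistic frames and the Wasserstein space}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The space $P_2(\Rd)$ of probability measures with $M_2<\infty$ carries the distance
$$W_2^2(\mu,\nu)=\min_\pi\int|x-y|^2\,d\pi(x,y),$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Minimizers are called optimal plans. The frame operator of $\mu\in P_2(\Rd)$ is $S_\mu=\int xx^\top d\mu$. The measure is a probabilistic frame if $S_\mu$ is invertible, and a tight one if $S_\mu$ is a positive multiple of $I$.

Put $\oS_\mu=S_\mu/M_2(\mu)$, with the convention $\oS_{\delta_0}=I/d$, and let
$$F(\mu)=M_2(\mu)\Big(|\oS_\mu|^2-\frac1d\Big),\qquad T_\mu=\oS_\mu-\frac12\Big(|\oS_\mu|^2+\frac1d\Big)I.$$
Since $\iint\ip{x}{y}^2d\mu\,d\mu=|S_\mu|^2$, these are the potential above and the tightness operator of \cite{WO}, also at $\delta_0$. The eigenvalues of $\oS_\mu$ are nonnegative and sum to one. Hence $1/d\le|\oS_\mu|^2\le1$, and
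\begin{equation}\label{bounds}
F(\mu)\ge0,\qquad -I\le T_\mu\le I.
\end{equation}
Fix $r>2$ and $L\in[0,\infty]$. From now on,
$$D=\{\mu\in P_2(\Rd):M_r(\mu)\le L\},\qquad TP=F\ \text{ on }D,\qquad TP=+\infty\ \text{ elsewhere}.$$
The setting of \cite{WO} is $L<\infty$. For $L=\infty$ we have $D=P_2(\Rd)$.

\subsection{Gradient flows and minimizing movements}

The following notions from \cite{AGS} are those used in \cite{WO}. The identity map of $\Rd$ is denoted by $i$.

\begin{definition}[{\cite[Theorems 1.1.2 and 8.3.1, Proposition 8.4.5]{AGS}}]\label{tangent}
A curve $\mu_t$ lies in $AC^2_{loc}([0,\infty);P_2(\Rd))$ if $W_2(\mu_a,\mu_b)\le\int_a^bg$ for some $g\in L^2_{loc}([0,\infty))$ and all $a\le b$. Its metric derivative $|\mu'|(t)=\lim_{h\to0}W_2(\mu_t,\mu_{t+h})/|h|$ then exists for a.e.\ $t$. Its \emph{tangent vector} is the a.e.\ unique Borel field $v_t$ that solves $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ in distributions and satisfies $\norm{v_t}_{L^2(\mu_t)}=|\mu'|(t)$ for a.e.\ $t$.
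\end{definition}

\begin{definition}[{\cite[Definition 10.3.1]{AGS}}]
Let $\gamma\in P_2(\Rd\times\Rd)$ have first marginal $\mu\in D$. Then $\gamma\in\partial TP(\mu)$ if
\begin{equation}\label{subdiff}
TP(\nu)-TP(\mu)\ge\inf_\beta\int\ip{y}{z-x}\,d\beta(x,y,z)+o(W_2(\mu,\nu)),
\end{equation}
where the $(x,y)$-marginal of $\beta$ is $\gamma$ and its $(x,z)$-marginal is an optimal plan from $\mu$ to $\nu$. We call $\gamma$ a \emph{strong} subdifferential if the inequality holds for each $\beta$ with $(x,y)$-marginal $\gamma$ and $z$-marginal $\nu$, with error $o(\norm{z-x}_{L^2(\beta)})$. The equation $v=-\partial^0TP(\mu)$ means that $(i,-v)_\#\mu$ is a strong subdifferential and is the unique minimizer of $\norm{y}_{L^2(\gamma)}$ over all $\gamma\in\partial TP(\mu)$.
\end{definition}

\begin{definition}[{\cite{JKO}, \cite[Section 11.1.3]{AGS}}]
Let $\mu_0\in D$ and $\tau_k\to0^+$. Choose $M_k^0$ with $W_2(M^0_k,\mu_0)\to0$ and $TP(M_k^0)\to TP(\mu_0)$, and for $n\ge1$ let $M_k^n$ be any minimizer of
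\begin{equation}\label{step}
\nu\mapsto TP(\nu)+\frac1{2\tau}W_2^2(\mu,\nu)
\end{equation}
with $\tau=\tau_k$ and $\mu=M_k^{n-1}$. The curves $\oM_{\tau_k}(t)=M_k^{\lceil t/\tau_k\rceil}$ form a \emph{sequence of discrete solutions} for $\mu_0$.
\end{definition}

\subsection{Outline of the paper}

Section~\ref{sec:potential} contains the identity. In Section~\ref{sec:construction} we show that discrete solutions exist and converge, and we identify their limit. The main theorem is in Section~\ref{sec:main}. Section~\ref{sec:related} gives the counterexample and discusses related work.

\section{Gradient Descent for the Tightness Potential}

\subsection{The tightness potential as a maximum}\label{sec:potential}

\begin{lemma}\label{square}
For all $\mu,\nu\in P_2(\Rd)$,
$$F(\nu)=2\int\ip{T_\mu y}{y}\,d\nu(y)+M_2(\nu)\,|\oS_\nu-\oS_\mu|^2 .$$
\end{lemma}

\begin{proof}
The first term is $2\tr(T_\mu S_\nu)=M_2(\nu)\big(2\tr(\oS_\mu\oS_\nu)-|\oS_\mu|^2-\frac1d\big)$. Expand the square in the second term and add.
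\end{proof}

Given a probability space $(\Omega,\mathbb P)$, let $H=L^2(\Omega;\Rd)$, with norm $\norm{\cdot}$ and inner product $\ip{\cdot}{\cdot}$. For $X\in H$ with law $\mu$, write $\oS_X=\oS_\mu$ and $T_X=T_\mu$, and set
$$f(X)=F(\mu),\qquad G(X)=4T_XX,\qquad K=\{Z\in H:\law Z\in D\}.$$
The set $K$ is convex, and it is closed by Fatou's lemma.

\begin{lemma}\label{gradient}
The function $f$ is $C^1$ on $H$ with gradient $G$. For all $X,Y\in H$ we have $\norm{G(X)}\le4\norm X$ and
\begin{align}
f(Y)-f(X)&\ge\ip{G(X)}{Y-X}-2\norm{Y-X}^2,\label{semiconvex}\\
\ip{G(X)-G(Y)}{X-Y}&\ge-4\norm{X-Y}^2.\label{monotone}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{square}, with $\mu=\law X$, to both $f(Y)$ and $f(X)$. This gives
$$f(Y)-f(X)-\ip{G(X)}{Y-X}=2\ip{T_X(Y-X)}{Y-X}+\norm Y^2|\oS_Y-\oS_X|^2.$$
Now \eqref{bounds} yields \eqref{semiconvex} and the bound on $G$. Exchanging $X$ and $Y$ in \eqref{semiconvex} and adding yields \eqref{monotone}. The map $X\mapsto\oS_X$ is bounded, and away from $0$ it is the smooth map $\E[XX^\top]/\norm X^2$. So at every $X$, including $0$, the map $G$ is continuous and the right side above is $O(\norm{Y-X}^2)$ as $Y\to X$.
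\end{proof}

\subsection{Construction of the flow}\label{sec:construction}

We first check that the scheme can be run.

\begin{proposition}\label{exists}
For $0<\tau\le1/8$ and $\mu\in P_2(\Rd)$, the functional \eqref{step} has a minimizer.
\end{proposition}

\begin{proof}
Take a minimizing sequence $\nu_j\in D$ and optimal plans $\pi_j$ from $\mu$ to $\nu_j$. As $TP\ge0$, the $\pi_j$ have bounded second moments, so a subsequence converges narrowly to a coupling $\pi$ of $\mu$ with some $\nu$. Moments are lower semicontinuous, so $\nu\in D$. Let
$$c(x,y)=2\ip{T_\nu y}{y}+\frac{|x-y|^2}{2\tau}\ \ge\ -2|y|^2+4|x-y|^2\ \ge\ -4|x|^2 .$$
Since $c+4|x|^2$ is continuous and nonnegative and the first marginal is fixed, $\int c\,d\pi\le\liminf\int c\,d\pi_j$. By Lemma~\ref{square}, the value of \eqref{step} at $\nu_j$ is at least $\int c\,d\pi_j$, while its value at $\nu$ is at most $\int c\,d\pi$.
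\end{proof}

Next we place all the discrete solutions on one probability space and compare them.

\begin{proposition}\label{converges}
Let $\oM_{\tau_k}$ be a sequence of discrete solutions for $\mu_0\in D$. On a suitable probability space there is a curve $X_t=X_0+\int_0^t\dot X_s\,ds$ in $K$, with $\law X_0=\mu_0$ and $\dot X\in L^2(0,\infty;H)$, such that $W_2(\oM_{\tau_k}(t),\law X_t)\to0$ locally uniformly on $[0,\infty)$ and, for a.e.\ $t$,
\begin{equation}\label{VI}
\ip{\dot X_t+G(X_t)}{Z-X_t}\ge0\qquad\text{for all }Z\in K.
\end{equation}
\end{proposition}

\begin{proof}
Discarding finitely many $k$, assume that $\tau_k\le1/8$ and $2\,TP(M_k^0)\le C<\infty$. Let $X_0$ have law $\mu_0$. For each $k$, run a Markov chain $X_0,U_k^0,U_k^1,\dots$ with laws $\mu_0,M_k^0,M_k^1,\dots$, whose transition kernels are disintegrations of optimal plans. Take the chains independent given $X_0$. They are defined on a countable product of copies of $\Rd$, so $H$ is separable. By construction, $U_k^0\to X_0$ in $H$.

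For $Z\in H$ we have $\norm{Z-U_k^{n-1}}\ge W_2(\law Z,M_k^{n-1})$, with equality at $Z=U_k^n$. Therefore
$$U_k^n\ \text{ minimizes }\ f(Z)+\frac1{2\tau_k}\norm{Z-U_k^{n-1}}^2\ \text{ over }Z\in K.$$
Let $U_k(t)$ be the piecewise affine curve with $U_k(n\tau_k)=U_k^n$, and let $\oU_k(t)=U_k^{\lceil t/\tau_k\rceil}$. Comparing $U_k^n$ with $Z=U_k^{n-1}$, summing over $n$, and using $f\ge0$, we obtain
\begin{equation}\label{apriori}
\int_0^\infty\norm{\dot U_k}^2dt\le C,\qquad\text{and hence}\qquad\norm{U_k-\oU_k}\le\tau_k\norm{\dot U_k}\le\sqrt{C\tau_k}.
\end{equation}
The first-order condition for a minimum on the convex set $K$ is
\begin{equation}\label{discreteVI}
\ip{\dot U_k+G(\oU_k)}{Z-\oU_k}\ge0\qquad\text{for all }Z\in K.
\end{equation}

Take $Z=\oU_l$, exchange $k$ and $l$, and add. By \eqref{monotone},
$$\ip{\dot U_k-\dot U_l}{\oU_k-\oU_l}\le4\norm{\oU_k-\oU_l}^2.$$
Put $\Delta=U_k-U_l$, $\tau=\max(\tau_k,\tau_l)$ and $g=\norm{\dot U_k}+\norm{\dot U_l}$. By \eqref{apriori}, $\Delta$ is within $\tau g$ of $\oU_k-\oU_l$, and $\int_0^\infty g^2\le4C$. Thus, for a.e.\ $t$,
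$$\frac12\frac d{dt}\norm\Delta^2\le4(\norm\Delta+\tau g)^2+\tau g^2\le8\norm\Delta^2+2\tau g^2,$$
and Gr\"onwall's inequality gives
$$\norm{U_k(t)-U_l(t)}^2\le e^{16t}\big(\norm{U_k^0-U_l^0}^2+16C\tau\big).$$
So $U_k$, and with it $\oU_k$, converges locally uniformly to a curve $X$ in $K$ starting at $X_0$. Since $\oU_k(t)$ has law $\oM_{\tau_k}(t)$, the convergence in $W_2$ follows.

By \eqref{apriori}, $X$ has a derivative in $L^2(0,\infty;H)$, and $\dot U_k\to\dot X$ weakly in that space. On bounded intervals, $\oU_k\to X$ and $G(\oU_k)\to G(X)$ strongly in $L^2$, by Lemma~\ref{gradient} and dominated convergence. Integrating \eqref{discreteVI} over an arbitrary bounded interval and letting $k\to\infty$ gives \eqref{VI} for each fixed $Z$ and a.e.\ $t$. As $K$ is separable, one null set serves for all $Z$.
\end{proof}

The gradient flow equation can be read off from \eqref{VI}.

\begin{proposition}\label{identify}
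The curve $\mu_t=\law X_t$ lies in $AC^2_{loc}([0,\infty);P_2(\Rd))$, and $t\mapsto TP(\mu_t)$ is locally absolutely continuous on $[0,\infty)$. For a.e.\ $t$, the tangent vector $v_t$ satisfies
$$\dot X_t=v_t(X_t),\qquad v_t=-\partial^0TP(\mu_t),\qquad\frac d{dt}TP(\mu_t)=-\norm{v_t}^2_{L^2(\mu_t)}.$$
\end{proposition}

\begin{proof}
The first two claims hold because $W_2(\mu_a,\mu_b)\le\norm{X_a-X_b}$ and $f$ is Lipschitz on bounded sets. Define $v$ by $v_t(X_t)=\E[\dot X_t\mid X_t]$. (Conditioning on $(t,X_t)$ under $e^{-t}dt\otimes\mathbb P$ gives a version that is jointly Borel in $(t,x)$.) This field solves the continuity equation, since for $\zeta\in C_c^\infty(\Rd)$,
$$\frac d{dt}\int\zeta\,d\mu_t=\ip{\nabla\zeta(X_t)}{\dot X_t}=\int\ip{\nabla\zeta}{v_t}\,d\mu_t.$$
Fix $t>0$ at which $X$ is differentiable, $|\mu'|(t)$ exists, and both \eqref{VI} and the definition of $v_t$ hold. Put $\sigma=\norm{\dot X_t}$. Then $\norm{v_t}_{L^2(\mu_t)}\le\sigma$ and $|\mu'|(t)\le\sigma$.

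\emph{Energy.} Taking $Z=X_{t+h}$ in \eqref{VI} and letting $h\to0$ from both sides gives $\ip{\dot X_t+G(X_t)}{\dot X_t}=0$. By the chain rule,
\begin{equation}\label{energy}
TP(\mu_{t+h})-TP(\mu_t)=-\sigma^2h+o(h).
\end{equation}

\emph{Subdifferential.} Let $\pi$ be any coupling of $\mu_t$ with a measure $\nu\in D$, and let $m(x)$ be the conditional mean of $z$ given $x$ under $\pi(dx,dz)$. By Jensen's inequality, $m(X_t)\in K$. With this choice of $Z$, \eqref{VI} reads $\int\ip{v_t(x)+4T_{\mu_t}x}{z-x}\,d\pi\ge0$. Combining this with \eqref{semiconvex} on the probability space $(\Rd\times\Rd,\pi)$, we find
\begin{equation}\label{strong}
TP(\nu)-TP(\mu_t)\ge-\int\ip{v_t(x)}{z-x}\,d\pi-2\int|z-x|^2d\pi.
\end{equation}
This is trivial for $\nu\notin D$, so $(i,-v_t)_\#\mu_t$ is a strong subdifferential.

\emph{Speed.} Use \eqref{strong} with $\nu=\mu_{t+h}$ and $\pi$ optimal, and let $h\downarrow0$. By \eqref{energy} and Cauchy--Schwarz, $\sigma^2\le\norm{v_t}_{L^2(\mu_t)}\,|\mu'|(t)$. Both factors are at most $\sigma$, so both equal $\sigma$. Hence $v_t$ is the tangent vector, and \eqref{energy} is the asserted formula for $\frac d{dt}TP(\mu_t)$. Moreover $\dot X_t=v_t(X_t)$, since $v_t(X_t)$ is an orthogonal projection of $\dot X_t$ with the same norm.

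\emph{Minimality.} Let $\gamma\in\partial TP(\mu_t)$. For $\nu=\mu_{t+h}$ with $h>0$, choose $\beta$ within $h^2$ of the infimum in \eqref{subdiff}. Add \eqref{subdiff} to \eqref{strong}, taking for $\pi$ the $(x,z)$-marginal of $\beta$. By \eqref{energy},
$$2\sigma^2h\le\int\ip{v_t(x)-y}{z-x}\,d\beta+o(h)\le\sigma h\,\norm{v_t(x)-y}_{L^2(\gamma)}+o(h).$$
Thus $\norm{v_t(x)-y}_{L^2(\gamma)}\ge2\sigma$, which is also true if $\sigma=0$. By the parallelogram law,
$$\norm{v_t(x)+y}^2_{L^2(\gamma)}\le2\big(\norm y_{L^2(\gamma)}^2-\sigma^2\big).$$
So $\norm y_{L^2(\gamma)}\ge\sigma$, with equality only for $\gamma=(i,-v_t)_\#\mu_t$.
\end{proof}

\subsection{Well-posedness and the velocity field}\label{sec:main}

To describe the velocity, we associate with $\mu_0$ the matrix equation
\begin{equation}\label{ODE}
\dot A_t=-4\,T_{(A_t)_\#\mu_0}\,A_t,\qquad A_0=I.
\end{equation}
The frame operator of $A_\#\mu_0$ is $AS_{\mu_0}A^\top$, so the right side is smooth on the invertible matrices. By \eqref{bounds}, a solution satisfies $e^{-4t}|x|\le|A_tx|\le e^{4t}|x|$. Hence \eqref{ODE} has a unique solution on $[0,\infty)$. We can now state the main result.

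\begin{theorem}\label{main}
Let $r>2$, $L\in[0,\infty]$ and $\mu_0\in D$. Discrete solutions exist for all step sizes at most $1/8$, and there is a curve $\mu_t$ in $D$ with the following properties.
\begin{enumerate}
\item Every sequence of discrete solutions $\oM_{\tau_k}(t)$ for $\mu_0$ converges to $\mu_t$ in $W_2$, hence narrowly, locally uniformly on $[0,\infty)$. The curve lies in $AC^2_{loc}([0,\infty);P_2(\Rd))$.
\item We have $\mu_t\to\mu_0$ in $W_2$ as $t\downarrow0$, and the tangent vector satisfies
$$v_t=-\partial^0TP(\mu_t),\qquad\norm{v_t}_{L^2(\mu_t)}=|\mu'|(t)\qquad\text{for a.e. }t>0.$$
\item For all $0\le a\le b<\infty$,
$$\int_a^b\!\int|v_t|^2\,d\mu_t\,dt+TP(\mu_b)=TP(\mu_a).$$
\item Let $0<b\le\infty$. The formula
\begin{equation}\label{formula}
v_t(x)=-4T_{\mu_t}x\qquad(\mu_t\text{-a.e. }x)
\end{equation}
holds for a.e.\ $t<b$ if and only if $M_r((A_t)_\#\mu_0)\le L$ for all $t<b$. In that case $\mu_t=(A_t)_\#\mu_0$ for $t<b$. In particular, if $L=\infty$, then \eqref{formula} holds for every $\mu_0\in P_2(\Rd)$ and a.e.\ $t>0$.
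\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{exists}, \ref{converges} and \ref{identify} give existence and items 1--3. The limit does not depend on the sequence, because two sequences of discrete solutions can be interlaced.

For item 4, let $Y_t=A_tX_0$, so that $\dot Y_t=-G(Y_t)$. Each of the two conditions implies
$$\ip{\dot X_t+G(X_t)}{Y_t-X_t}\ge0\qquad\text{for a.e. }t<b.$$
Indeed, \eqref{formula} says that $\dot X_t+G(X_t)=0$, while the moment condition allows $Z=Y_t$ in \eqref{VI}. By \eqref{monotone} we then have $\frac12\frac d{dt}\norm{X_t-Y_t}^2\le4\norm{X_t-Y_t}^2$, so $X=Y$ on $[0,b)$. This equality implies both conditions, since $X_t\in K$ and $\dot Y_t=-G(Y_t)$.
\end{proof}

\begin{remark}
For finite $L$ there are two simple criteria for \eqref{formula}.

(a) It holds at a.e.\ time at which $M_r(\mu_t)<L$. At such a time, $X_t\pm\varepsilon V\in K$ for every bounded $V\in H$ and all small $\varepsilon$, so \eqref{VI} forces $\dot X_t+G(X_t)=0$.

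(b) It holds for a.e.\ $t>0$ if $L\ge(M_2(\mu_0)/\alpha)^{r/2}M_r(\mu_0)$, where $\mu_0\ne\delta_0$ and $\alpha$ is the least positive eigenvalue of $S_{\mu_0}$. (For a frame, $\alpha$ is the optimal lower frame bound.) Indeed, Lemma~\ref{square} gives $\frac d{dt}\norm{Y_t}^2=-4f(Y_t)\le0$. For each unit vector $u$ in the range of $S_{\mu_0}$ it follows that $\alpha|A_tu|^2\le\tr(A_tS_{\mu_0}A_t^\top)=\norm{Y_t}^2\le M_2(\mu_0)$. Since $\mu_0$ is concentrated on that range, item 4 applies.
\end{remark}

\subsection{The Moment Constraint and Related Work}\label{sec:related}

In \cite[Theorem 2.8]{WO}, formula \eqref{formula} is asserted for finite $L$ and every $\mu_0\in D$. The condition in item 4 cannot be omitted, even for finite frames.

\begin{example}\label{example}
Let $d=2$ and choose $R>0$ with $R^{r-2}>10/7$. Put $q=1/(1+2R^2)$ and
$$\mu_0=2R^2q\,\delta_{e_1}+q\,\delta_{Re_2},\qquad L=M_r(\mu_0).$$
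Then $\oS_{\mu_0}=\diag(\frac23,\frac13)$ and $T_{\mu_0}=\diag(\frac5{36},-\frac7{36})$, so
$$\frac d{dt}\Big|_{t=0}M_r((A_t)_\#\mu_0)=-4r\int|x|^{r-2}\ip{T_{\mu_0}x}{x}\,d\mu_0=\frac{rqR^2}9\,(7R^{r-2}-10)>0.$$
By item 4, \eqref{formula} fails on a set of positive measure in every interval $(0,b)$. Dilating $\mu_0$ gives an example for each $L\in(0,\infty)$. The gap in \cite{WO} is in the proof of Proposition 2.7 there, which computes the slope along the measures $(i+4tT_\mu)_\#\mu$. These need not belong to $D$.
\end{example}

The general framework closest to ours is that of Cavagnari, Savar\'e and Sodini \cite[Section 5]{CSS}. They lift functionals that are $\lambda$-convex along all couplings to $L^2$, relate the minimizing movement scheme to the implicit Euler scheme there, and apply the theory of maximal dissipative operators. Conditional expectations play the same role in their work as in Proposition~\ref{identify}. Fornasier, Klemenc and Scagliotti \cite{FKS} lift the scheme without convexity assumptions, and they mention the joint lifting of all its steps. Inequality \eqref{semiconvex} shows that $TP$ is $(-4)$-convex along all couplings, so \cite{CSS} and \cite[Section 11.2]{AGS} do apply to it. The proof above needs neither theory.

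The comparison of two time discretizations in Proposition~\ref{converges} follows the standard method for monotone evolutions in Hilbert space \cite{Brezis,NSV}. Linear push-forward representations such as \eqref{ODE} are known for other functionals of second moments; see Kim, Park and Shim \cite{KPS} and Peyr\'e \cite{Peyre}. Lemma~\ref{square} is the usual linearization of a quadratic-over-linear function. To our knowledge, its application to the tightness potential and the criterion in item 4 are new.

\end{document}
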